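\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Inf}{Inf}

\title[Approximating satisfiable modular difference logic]
{Satisfiable modular difference logic is Unique~Games hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A random assignment satisfies about half of any system of two-variable
constraints $x+k\leq y+\ell$ on the residues modulo $N$. Assume the
Unique Games Conjecture, a proof of which was recently announced. We
show that, for every $\varepsilon>0$ and every large fixed $N$, it is NP
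hard under randomized reductions to satisfy a fraction
$1/2+\varepsilon$, even if the system is satisfiable. For the constraints
$x+1\leq y$ and $x\leq y-1$, which Bj{\o}rner, Blass, Gurevich and
Musuvathi proved NP hard, the corresponding threshold is exactly $3/4$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This paper asks how much of a satisfiable system of inequalities in
machine arithmetic can be satisfied in polynomial time. The inequalities
are those of modular difference logic (MDL), recalled in
Section~\ref{sec:MDL}. Over the integers one can satisfy all of them, by
computing shortest paths. Bj{\o}rner, Blass, Gurevich and
Musuvathi~\cite{BBGM} proved that this is NP hard modulo any fixed
$N\geq4$, already for the constraints $x+1\leq y$ and $x\leq y-1$. They
proved a similar theorem for strict inequalities. We determine how far
these two theorems can be strengthened when the modulus is large.

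Our lower bounds assume Khot's Unique Games Conjecture (UGC)~\cite{Khot}.
A proof of UGC has been announced by OpenAI~\cite{UG}. We use only the
statement, and we keep it as an explicit hypothesis. We show that, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\varepsilon>0$ and all
large $N$, no polynomial-time algorithm is guaranteed to satisfy more
than the following fraction of a \emph{satisfiable} system:
\begin{itemize}
\item $3/4+\varepsilon$ for the constraints $x+1\leq y$ and $x\leq y-1$;
\item more generally, $1/2+1/(2r)+\varepsilon$ for the constraints
$x+k+1\leq y+k$, where $k$ ranges over any set of $r$ residues and
$r\geq2$ is fixed;
\item $1/2+\varepsilon$ for MDL as a whole;
\item $1/2+\varepsilon$ for strict inequalities. If $N$ is a power of
two, signed and unsigned comparisons of variables suffice.
\end{itemize}
In each case, guessing the values independently at random achieves the
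leading constant, up to $1/(2N)$ in the last case. So the constants are
optimal.

Earlier work on these constraints concerns exact solutions. Gange,
S{\o}ndergaard, Stuckey and Schachte~\cite{GSSS} prove strong NP
completeness for difference constraints in modular arithmetic and compare
solvers. Dabrowski, Jonsson, Ordyniak and Osipov~\cite{DJOO} give time
bounds for non-modular difference logic with disjunctions. For
\emph{almost} satisfiable systems, it is known under UGC that $1/2$
cannot be beaten. This follows from the hardness of equations
$y=x+k$~\cite{KKMO}, and also from the hardness of maximum acyclic
subgraph~\cite{GHMRC}. But those two problems are easy on satisfiable
instances. For satisfiable MDL systems we know of no earlier bound beyond
the unspecified constant below $1$ that gadget reductions inherit from
the PCP theorem.

The obstacle is that a reduction from unique games starts with a labeling
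that makes a few errors. One way around it is to assume the Rich 2-to-1
Conjecture with perfect completeness~\cite{BKLM}. As far as we know, that
conjecture is open; the recent theorems on 4-to-1 and 2-to-1
games~\cite{FMW,TwoToOne} do not assert richness. We let wraparound
absorb the errors instead. Section~\ref{sec:UG} spreads the errors
thinly, and Section~\ref{sec:shift} turns the game into a system of
comparisons. In Section~\ref{sec:hard} we keep a sparse random sample of
the comparisons. The errors can then be repaired inside a forest, by
letting some of its variables overflow. Section~\ref{sec:strict} treats
strict inequalities.

Several ingredients are borrowed. Selecting a usable coordinate of a
tuple, while other coordinates are redrawn, is in the spirit of
Raghavendra, Steurer and Tulsiani~\cite{RST}. The test in
Section~\ref{sec:shift}, with shifts of many scales and an analysis by
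intervals of values, adapts the work on acyclic subgraphs
in~\cite{CMM,GHMRC}. Sampling a blown-up instance and deleting its short
cycles is Erd\H{o}s's method, used for constraint problems by Feder and
Vardi~\cite{FV}. Bafna and Vyas~\cite{BV} remove the completeness error
of general PCPs by a different construction.

\section{Modular difference logic}\label{sec:MDL}

We use the notation of~\cite{BBGM}. Variables range over the residues
$0,\dots,N-1$. For integers $i,j$, the relation $i\leq_N j$ compares
their residues, and so does $i<_Nj$. An MDL constraint is an inequality
$x+k\leq_N y+\ell$ with constants $k,\ell$. Throughout, the two variables
of a constraint are distinct. We write $[Q]$ for $1$ if the statement $Q$
is true and for $0$ otherwise.

For a residue $c$, let $\prec_c$ be the strict linear order in which the
residues appear as $c+1,\dots,N-1,0,\dots,c$. For all residues $x,y$,
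\begin{equation}\label{eq:cut}
 [x\prec_c y]=[x<y]+[x>c]-[y>c].
\end{equation}
Let $R_c(x,y)$ be the constraint $x+k+1\leq_N y+k$ with $k=-1-c$. Then
\begin{equation}\label{eq:pivot}
 [R_c(x,y)]=[x\prec_c y]+[x=c].
\end{equation}
We call $c$ the \emph{pivot} of the constraint. The constraint holds as
soon as either variable equals the pivot. For a set $C$ of residues,
$\mathrm{MDL}(C)$ is the fragment consisting of the constraints $R_c$
with $c\in C$. The constraints $x+1\leq_N y$ and $x\leq_N y-1$ make up
$\mathrm{MDL}(\{0,N-1\})$.

\begin{proposition}\label{prop:easy}
For fixed $N$, one can satisfy in polynomial time at least a fraction
$\frac12+\frac1{2N}$ of any MDL system, $\frac12-\frac1{2N}$ of any
system of constraints $x+k<_Ny+\ell$, and $\frac12+\frac1{2r}$ of any
$\mathrm{MDL}(C)$ system with $|C|=r$.
\end{proposition}

\begin{proof}
In the first two cases, independent uniform residues satisfy each
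constraint with the stated probability. In the third, draw the values
uniformly from $C$. By \eqref{eq:pivot}, each constraint holds with
probability $\frac{r-1}{2r}+\frac1r$. The method of conditional
expectations removes the randomness.
\end{proof}

Call a fragment \emph{hard at $\alpha$} if a randomized polynomial-time
algorithm maps every 3SAT formula $\varphi$ to a system $\Sigma$ in the
fragment so that the following holds with probability at least $2/3$. If
$\varphi$ is satisfiable, so is $\Sigma$. If not, no assignment satisfies
more than a fraction $\alpha$ of $\Sigma$. For such a fragment, a
polynomial-time algorithm that satisfies more than a fraction $\alpha$ of
every satisfiable system would put NP inside BPP.

\section{Unique games}\label{sec:UG}

A \emph{step system} on a finite set $X$ of vertices is a finite random
experiment of the following kind. Draw a \emph{center}. Then draw two
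\emph{arms} independently, from one distribution that depends on the
center. Each arm leads to a vertex, and we require that this vertex,
unconditionally, be uniform on $X$. The entire outcome is a \emph{step}.
The vertices $x,x'$ of the first and second arms are its \emph{origin}
and \emph{end}. Exchanging the arms gives the \emph{reverse} step, which
has the same distribution. Primed letters refer to the second arm.

A reduction produces a step system if it lists the vertices and can draw
steps in polynomial time. Our draws have rational probabilities, and we
ignore the exponentially small error of simulating them with fair coins.

A \emph{$\theta$-charging} is a set of steps, called \emph{charged}, such
that
\[
 \Pr[\text{the step is charged}\mid\text{its origin is }x]\leq\theta
 \qquad\text{for every }x\in X.
\]
A step is \emph{clean} if neither it nor its reverse is charged. The
bound is required at every vertex; a bound on average would not suffice
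in Section~\ref{sec:hard}.

A \emph{game} over a finite alphabet $\Lambda$ is a step system in which
each arm carries a permutation $\pi$ of $\Lambda$. A pair of labelings
$A,A':X\to\Lambda$ \emph{wins} a step if $\pi(A(x))=\pi'(A'(x'))$. The
\emph{value} of the game is the largest winning probability of a pair.

We use UGC in the following form, due to Khot and Regev.

\begin{proposition}[{\cite[Section~3]{KR}}]\label{prop:KR}
Assume UGC. For every $\eta>0$ there are an alphabet $\Lambda$ and a
polynomial-time map from 3SAT formulas $\varphi$ to bipartite multigraphs
with sides $X,Y$, as follows. All vertices of $X$ have the same degree.
Each edge $xy$ carries a permutation $\pi$ of $\Lambda$, and a labeling
$A:X\cup Y\to\Lambda$ satisfies the edge if $\pi(A(x))=A(y)$.
If $\varphi$ is satisfiable, some labeling satisfies all the edges at a
fraction at least $1-\eta$ of the vertices of $X$. If not, every labeling
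satisfies at most a fraction $\eta$ of the edges.
\end{proposition}

\begin{lemma}\label{lem:spread}
Assume UGC. For every $\delta>0$ there is a reduction from 3SAT formulas
$\varphi$ to games over a fixed alphabet with the following properties.
If $\varphi$ is satisfiable, there are a labeling $A$ and a
$\delta$-charging such that $(A,A)$ wins every clean step. If not, the
value is at most $\delta$.
\end{lemma}

\begin{proof}
Choose an integer $T\geq\max\{2,3/\delta\}$ and apply
Proposition~\ref{prop:KR} with $\eta=T^{-3}$. The \emph{base game} on $X$
has as its center the $Y$-end of a uniform edge, and as an arm a uniform
edge at the center. If $\varphi$ is unsatisfiable, its value is at most
$\eta$. Indeed, given $A,A'$, label $X$ by $A$, and label each center by
$\pi'(A'(x'))$ for a random arm at it. The expected fraction of satisfied
edges is the winning probability of $(A,A')$.

The vertices of the new game are the matrices over $X$ with $T$ rows and
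$T^2$ columns. A center consists of the following independent data: a
uniform row number $j$, a uniform column number $p$, uniform entries for
all positions outside row $j$ and column $p$, and a base center for every
position $(i,p)$ with $i\neq j$. An arm fills row $j$ uniformly. It also
draws an arm at each base center and writes the vertex of that arm in the
corresponding position. The resulting matrix is uniform and independent
of $(j,p)$.

A label is a tuple $(i,\lambda_1,\dots,\lambda_{T^2})$, consisting of a
row number and labels for the entries of that row. The permutation of an
arm fixes this label if $i=j$. Otherwise it changes only $\lambda_p$, by
the permutation of the base arm at $(i,p)$.

Suppose that $\varphi$ is unsatisfiable, and consider two labelings of
the matrices. They can win only if they name the same row. The label of
the origin names row $j$ with probability $1/T$. For a row $i\neq j$, fix
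everything except the base step at $(i,p)$. The components $\lambda_p$ of
the two labels then form a pair of labelings of the base game, which wins
with probability at most $\eta$. So the value is at most
$1/T+T\eta\leq\delta$.

Suppose that $\varphi$ is satisfiable, and take the labeling of
Proposition~\ref{prop:KR}. Call a vertex of $X$ \emph{good} if all its
edges are satisfied, and a row good if all its entries are. Other
vertices and rows are \emph{bad}. Label a matrix by the number of its
first good row and the labels of the entries in that row. If there is no
good row, use any label. Charge a step if
\begin{enumerate}
\item[(i)] row $j$ of its end is bad, or
\item[(ii)] row $j$ is the first good row of its origin, or
\item[(iii)] some bad row of its origin has its first bad entry in
column $p$.
\end{enumerate}
Given the origin, these events have probabilities at most $T^2\eta$,
$1/T$ and $T/T^2$. The sum is $3/T\leq\delta$.

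Consider a clean step. By (i) for the step and its reverse, row $j$ is
good in both matrices. By (iii) for the step and its reverse, any other
row is bad in one matrix exactly when it is bad in the other. So the
matrices have the same first good row $i$, and $i\neq j$ by (ii). The two
versions of row $i$ agree outside column $p$. Their entries in column $p$
are good, so the two base arms send the labels of these entries to the
label of their common center. Thus the step is won.
\end{proof}

\section{From games to comparisons}\label{sec:shift}

We need one analytic fact. For $f:\Z_q^\Lambda\to[0,1]$, let
$\Inf^d_\lambda(f)$ be the sum of $|\hat f(\chi)|^2$ over the characters
$\chi$ that depend on coordinate $\lambda$ and on at most $d$ coordinates
in all. Translating the argument of $f$ does not change these numbers,
and $\sum_\lambda\Inf^d_\lambda(f)\leq d$.

A pair $z,z'\in\Z_q^\Lambda$ is \emph{$\rho$-correlated} if $z$ is
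uniform and each coordinate of $z'$, independently, is copied from $z$
with probability $\rho$ and is drawn uniformly otherwise. Let
$\Psi_\rho(\mu)$ be the probability that two standard Gaussians with
correlation $\rho$ both lie below the $\mu$-quantile. For fixed $\rho<1$,
the Gaussian tail estimate for their sum gives $\Psi_\rho(\mu)/\mu\to0$
as $\mu\to0$. The following is a special case of a theorem of Dinur,
Mossel and Regev.

\begin{proposition}[{\cite[Theorem~3.1]{DMR}}]\label{prop:DMR}
For all $q\geq2$, $0<\rho<1$ and $\xi>0$ there are $d$ and $\tau>0$,
independent of $\Lambda$, with the following property. Let
$f,f':\Z_q^\Lambda\to[0,1]$ have means at most $\mu$, and let
$\min\{\Inf^d_\lambda(f),\Inf^d_\lambda(f')\}<\tau$ for every $\lambda$.
Then $\E\,f(z)f'(z')\leq\Psi_\rho(\mu)+\xi$ for $\rho$-correlated $z,z'$.
\end{proposition}

A \emph{shift system} is a step system in which each arm carries an
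integer $b$. The \emph{shift} of a step is $a=b'-b$.

\begin{lemma}\label{lem:shift}
Assume UGC. For all rational $\varepsilon,\theta\in(0,1)$ there is an
integer $q$ such that, for every $N$, there is a reduction from 3SAT
formulas $\varphi$ to shift systems, on vertex sets $X$, with the
following properties.
\begin{enumerate}
\item[(a)] $\Pr[a=0]\leq\varepsilon$.
\item[(b)] If $\varphi$ is satisfiable, there are a map
$P:X\to\{0,\dots,q-1\}$ and a $\theta$-charging such that
$P(x')=P(x)+a$, as integers, for every clean step.
\item[(c)] If $\varphi$ is unsatisfiable, then all maps
$G,G':X\to\{0,\dots,N-1\}$ satisfy
\[
 \bigl|\E\bigl(\sgn(a)\,[G(x)<G'(x')]\bigr)\bigr|\leq\varepsilon,
\]
and the same holds with $\leq$ in place of $<$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\rho=(1-\theta/3)^2$. Choose $\mu\in(0,1)$ with
$\Psi_\rho(\mu)\leq\varepsilon\mu/30$. Choose an integer
$J\geq\max\{12/\theta,\,255/(\varepsilon\mu)\}$ and put $q=2^J$. Take
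$d,\tau$ from Proposition~\ref{prop:DMR} with $\xi=\varepsilon\mu/30$.
Only now does $N$ enter. Take the game of Lemma~\ref{lem:spread}, with
alphabet $\Lambda$, for a $\delta\leq\theta/3$ such that
$\delta(N^2d/\tau)^2\leq\varepsilon/3$.

The new vertices are the pairs $x=(v,z)$, where $v$ is a vertex of the
game and $z\in\Z_q^\Lambda$. A center consists of a center of the game, a
uniform $y\in\Z_q^\Lambda$ and a uniform $j\in\{1,\dots,J\}$. An arm
draws an arm $(v,\pi)$ of the game and a uniform
$b\in\{0,\dots,2^j-1\}$. It sets $z_\lambda=y_{\pi(\lambda)}+b$, and then
redraws each coordinate of $z$ uniformly with probability $\theta/3$,
independently. Since $y$ is uniform, $z$ is uniform and independent of
the game step, of $b,b'$, and of the sets of redrawn coordinates.

The shift has distribution
\[
 \nu(a)=\frac1J\sum_{j=1}^J2^{-j}\max\{0,\,1-2^{-j}|a|\}.
\]
So $\nu$ is even, is nonincreasing in $|a|$, and vanishes for
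$|a|\geq q$. Also
\begin{equation}\label{eq:nu}
 \nu(0)\leq\frac1J,\qquad \nu(a)\leq\frac{2}{J|a|}\quad(a\neq0).
\end{equation}
This proves (a).

For (b), let $A$ be the labeling of Lemma~\ref{lem:spread} and put
$P(v,z)=z_{A(v)}$. Write $t=P(x)$ and $t'=P(x')$. Charge a step if its
game step is charged, or its first arm redraws coordinate $A(v)$, or
\begin{equation}\label{eq:wrap}
 q-t\leq a<2(q-t)\qquad\text{or}\qquad t<-a\leq2t.
\end{equation}
By \eqref{eq:nu}, each of these two ranges has probability at most $2/J$.
Given the origin, the step is therefore charged with probability at most
$\delta+\theta/3+4/J\leq\theta$.

A clean step has $t'\equiv t+a\pmod q$. Reversing it if necessary, assume
that $a\geq0$. If $t'\neq t+a$, then $a=(q-t)+t'$. In case $t'<q-t$, the
step falls in the first range of \eqref{eq:wrap}. Otherwise
$t'<a\leq2t'$, and its reverse falls in the second. Both are impossible
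for a clean step, and (b) follows.

For (c) it suffices to treat $<$. The case of $\leq$ follows by
complementing and reversing, since $\E\sgn(a)=0$. Let $S(v)$ be the set
of those $\lambda$ for which the function $z\mapsto[G(v,z)\in I]$ has
$\Inf^d_\lambda\geq\tau$ for some interval $I\subseteq\{0,\dots,N-1\}$.
Define $S'(v)$ from $G'$ in the same way. These sets have at most
$N^2d/\tau$ elements. Call a game step \emph{matched} if $\pi(S(v))$
meets $\pi'(S'(v'))$. Labelings drawn at random from the nonempty sets
win each matched step with probability at least $(N^2d/\tau)^{-2}$. Since
the value is at most $\delta$, matched steps have probability at most
$\varepsilon/3$.

Fix an unmatched game step, and rename the coordinates of $z$ and $z'$ by
$\pi$ and $\pi'$. Given $a$, the pair $z$, $z'-(a,\dots,a)$ is
$\rho$-correlated. Abbreviate $G(v,z)$ and $G'(v',z')$ to $G$ and $G'$.
Give an interval $I$ the weight $\Pr[G\in I]+\Pr[G'\in I]$. Partition
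$\{0,\dots,N-1\}$ into as few intervals as possible, each being a
singleton or having weight at most $\mu$. Two adjacent intervals together
weigh more than $\mu$, so there are at most $4/\mu+1\leq5/\mu$ intervals.
We have
\begin{equation}\label{eq:split}
 [G<G']=\sum_I[G\in I]\,[G'>\max I]
   +\sum_{|I|>1}[G\in I]\,[G'\in I]\,[G<G'].
\end{equation}
By Proposition~\ref{prop:DMR}, applied for each $a$, the second sum has
expectation at most $(5/\mu)(\Psi_\rho(\mu)+\xi)\leq\varepsilon/3$.

A term of the first sum has the form $f(z)f'(z')$, where $f,f'$ have
$L^2$ norm at most $1$. The operator that takes $f'$ to the function
$z\mapsto\E(\sgn(a)f'(z')\mid z)$ is diagonal in the basis of characters.
Each eigenvalue is a power of $\rho$ times
$2\sqrt{-1}\sum_{a>0}\nu(a)\sin a\omega$ for some real $\omega$. To bound
this sum we may assume that $0<\omega\leq\pi$. By \eqref{eq:nu}, the
terms with $a\leq1/\omega$ contribute at most $2/J$. In the other terms
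$\nu(a)$ is nonincreasing and at most $2\omega/J$, while sums of
$\sin a\omega$ over intervals are at most
$1/\sin(\omega/2)\leq\pi/\omega$ in absolute value. By partial summation
these terms contribute at most $2\pi/J$ in absolute value. So the
operator has norm at most $17/J$.

Thus $\sgn(a)$ times the first sum in \eqref{eq:split} has expectation at
most $85/(\mu J)\leq\varepsilon/3$ in absolute value. Adding the three
bounds gives (c).
\end{proof}

\section{Guessing is hard to beat}\label{sec:hard}

\begin{theorem}\label{th:main}
Assume UGC. For every $r\geq2$ and $\varepsilon>0$ there is $N_0$ such
that, for every $N\geq N_0$ and every set $C$ of $r$ residues modulo $N$,
the fragment $\mathrm{MDL}(C)$ is hard at
$\frac12+\frac1{2r}+\varepsilon$.
\end{theorem}

The idea of the repair is simple. On a rooted forest, all constraints
hold if every vertex takes the pivot of the edge to its parent. We attach
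levels to the variables so that this rule, once started, can be abandoned
after a bounded number of generations.

\begin{proof}
Put $\alpha=\frac12+\frac1{2r}$. It suffices to prove hardness at
$(\alpha+2\varepsilon)/(1-4\varepsilon)$ for all small rational
$\varepsilon$. Let
\[
 \kappa=\lceil1/\varepsilon\rceil,\quad K=\kappa^2,\quad B=(K+1)^r,\quad
 W=2B+2,\quad L=2B+2W.
\]
Choose an integer $D\geq2/\varepsilon^2$ with
\begin{equation}\label{eq:D}
 6(2r+1)D\exp(-\varepsilon^2D/8)\leq1/2.
\end{equation}
Put $\theta=\frac14(16D)^{-18L}$, take $q$ from Lemma~\ref{lem:shift},
and let $h=q+2L$ and $N_0=r(h+1)$. None of these constants depends
on $N$.

If $N\geq N_0$, some $h$ cyclically consecutive residues avoid $C$.
Adding one constant to all pivots and all values preserves the
constraints. So we may assume that the pivots satisfy
$h\leq c_1<\dots<c_r$.

\medskip\noindent\emph{The construction.}
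Given $\varphi$, take the shift system of Lemma~\ref{lem:shift}, with
vertex set $X$. Put $f=\lceil\log_2(|X|+|\varphi|)\rceil$, $g=6Lf$ and
$M=(4D)^{2g}$. The set of variables is
\[
 V=X\times\Z_K^r\times\{1,\dots,M\}.
\]
Its size $n\leq2^fBM$ is polynomial in $|\varphi|$. The second component
of a variable lists its $r$ \emph{levels}, viewed as integers
$0,\dots,K-1$. The third is its \emph{copy number}.

Extend the shift system to $V$ by independent choices. The center also
draws a uniform $w\in\Z_K^r$ and a uniform $i\in\{1,\dots,r\}$, and sets
$s=\min\{i,r+1-i\}$. An arm also draws a uniform copy number and a
uniform $u\in\{0,\dots,\kappa-1\}$. Its levels are $w$ with $u$ added to
coordinate $s$. We denote the origin and the end by $v,v'$.

A step with $u<u'$ has \emph{index} $\iota=r+1-s$, and a step with
$u>u'$ has index $\iota=s$. Given that $u\neq u'$, the index is uniform
on $\{1,\dots,r\}$. Given the index, each of $v,v'$ is uniform on $V$.

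A step with $a>0$ and $u\neq u'$ yields an arc $v\to v'$ of index
$\iota$, with the constraint $R_{c_\iota}(v,v')$. A step with $a<0$
yields whatever its reverse yields. Other steps yield nothing.

Draw $m=Dn$ steps independently, and view them as the edges of an
undirected multigraph on $V$. Discard the steps that yield nothing, those
with $w_s>K-\kappa$, and those that lie on a cycle of length at most $g$.
Loops and pairs of parallel edges count as cycles. The arcs of the
remaining steps form a graph $\Gamma$, and their constraints form the
system $\Sigma$. Paths, walks, cycles and distances in $\Gamma$ ignore
the directions of arcs unless we call them directed. In $\Gamma$, for
$s<r+1-s$,
\begin{equation}\label{eq:levels}
\parbox{0.8\textwidth}{level $s$ increases along arcs of index $r+1-s$,
decreases along arcs of index $s$, and is constant along all other arcs.}
\end{equation}

Few steps are discarded. Each of the events $a=0$, $u=u'$ and
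$w_s>K-\kappa$ has probability at most $\varepsilon$. To specify a cycle
of length $t$, choose a first vertex and $t$ distinct draws, each possibly
reversed. There are at most $n(2m)^t$ choices. Each draw starts at the
required vertex with probability $1/n$, and the last returns to the first
copy number with probability $1/M$. So the expected number of steps on
short cycles is at most
\[
 \sum_{t\leq g}t\,n(2D)^t/M\leq2n(4D)^{-g}=o(m),
\]
where asymptotics refer to $|\varphi|\to\infty$. With probability
$1-o(1)$, then, $\Sigma$ has at least $(1-4\varepsilon)m$ constraints.

\medskip\noindent\emph{Unsatisfiable formulas.}
Fix an assignment $F$ of residues to $V$, and let $p_c$ be the fraction
of variables with value $c$. Let $Q$ indicate the event that $u\neq u'$
and $R_{c_\iota}(F(v),F(v'))$ holds. By symmetry under reversal, a random
step yields a satisfied constraint with probability
\begin{equation}\label{eq:sym}
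 2\,\E([a>0]\,Q)\leq\E Q+\E(\sgn(a)\,Q)\leq\E Q+\varepsilon.
\end{equation}
For the last inequality, fix $s,w,u,u'$ and the copy numbers. Then $Q$ is
zero or has the form $[G(x)\leq G'(x')]$, and
Lemma~\ref{lem:shift}(c) applies.

Expand $Q$ by \eqref{eq:cut} and \eqref{eq:pivot}. The terms
$[F(v)>c_\iota]$ and $[F(v')>c_\iota]$ cancel in expectation, because $v$
and $v'$ are uniform given the index. Since the arms are independent
given the center, $\Pr[F(v)=F(v')=c]\geq p_c^2$. Hence
\begin{align*}
 \E Q&\leq\frac12\Pr[F(v)\neq F(v')]+\frac1r\sum_{c\in C}p_c\\
 &\leq\frac12+\sum_{c\in C}\Bigl(\frac{p_c}{r}-\frac{p_c^2}{2}\Bigr)
 \leq\frac12+\frac1{2r}=\alpha.
\end{align*}

We now pass to the sample. A union bound over the $N^n$ assignments would
make $D$ depend on $N$, so we count truth patterns instead. The relations
$\{(v,v'):F(v)<F(v')\}$ shatter no set of $n$ ordered pairs. Indeed, such
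a set contains an undirected cycle. Traverse it in a direction that
agrees with at least one of its pairs. No $F$ makes exactly the agreeing
pairs true. By Sauer's lemma~\cite{Sauer}, these relations have at most
$\sum_{t\leq n}\binom{2m}{t}\leq(6D)^n$ patterns on any $2m$ pairs.

By \eqref{eq:cut} and \eqref{eq:pivot}, the truth of the constraints is
determined by such a pattern together with the position of each value
relative to the pivots. So the events ``the step yields a constraint
satisfied by $F$'' have at most $\Pi=(6(2r+1)D)^n$ patterns on any $2m$
steps. The Vapnik--Chervonenkis inequality~\cite{VC} says that, except
with probability $4\Pi\exp(-\varepsilon^2m/8)$, the frequencies of all
these events in $m\geq2/\varepsilon^2$ draws are within $\varepsilon$ of
their probabilities. By \eqref{eq:D}, the exceptional probability is at
most $4\cdot2^{-n}$. So, with probability $1-o(1)$, no assignment
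satisfies more than a fraction $(\alpha+2\varepsilon)/(1-4\varepsilon)$
of $\Sigma$.

\medskip\noindent\emph{Satisfiable formulas.}
Extend the map $P$ and the $\theta$-charging of
Lemma~\ref{lem:shift}(b) by ignoring the new components. The two ways to
traverse an edge of $\Gamma$ are a drawn step and its reverse. If neither
is charged, then $P$ increases along the arc.

A walk is \emph{reduced} if it never traverses the same edge twice in
succession. Directed walks are reduced. Let $U$ be the set of vertices at
which there starts a reduced walk of length at most $L$ whose last step
is charged.

\begin{claim}\label{cl:forest}
With probability $1-o(1)$, the set $U$ induces a forest in $\Gamma$.
\end{claim}

Suppose that $U$ contains a cycle. The cycle is longer than $g$, so $U$
contains a path with $4Lf$ edges. Cut the path into $2f$ pieces of length
$2L$. To the middle vertex of each piece attach a walk that witnesses its
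membership in $U$. The union of the path and the walks is connected and
has at most $g$ edges, so it is a tree.

The $2f$ charged last steps lie on different edges, because the middle
vertices are at least $2L$ apart in the tree. A last step off the path
points away from both ends of the path. A last step on the path points
away from one end. So we can root the tree at an end of the path in such
a way that at least $f$ charged steps point away from the root.

We count such trees in the sample. With $t$ edges, there are at most
$4^t$ rooted shapes, $2^t$ ways to mark $f$ edges, $n$ roots, and
$(2m)^t$ ways to assign distinct draws, each possibly reversed, to the
edges. Expose the draws from the root outward. Each starts at the required
vertex with probability $1/n$. Given that, it is charged with probability
at most $\theta$, whatever the vertex is. The expected number of trees is
therefore at most
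\[
 n\sum_{t\leq g}(16D)^t\theta^f
 \leq2B\cdot2^f(16D)^{3g}\theta^f=2B\cdot2^{-f}=o(1).
\]
This proves Claim~\ref{cl:forest}.

\medskip
Assume from now on that $U$ induces a forest, and root each of its trees.
Along a path in a rooted tree, the depth first falls and then rises.
Consequently,
\begin{equation}\label{eq:depth}
\parbox{0.8\textwidth}{on a path with $2W$ vertices in $U$, the depth
takes every value modulo $W$.}
\end{equation}
Let $Z$ consist of those $v\in U$ whose depth is divisible by $W$ and for
which all vertices of $\Gamma$ within distance $B$ of $v$ lie in $U$.

\begin{claim}\label{cl:block}
Every directed walk with $h$ arcs meets $Z$.
\end{claim}

The map $P$ takes at most $q$ values, so it cannot increase along all the
middle $q$ arcs. One of them is thus charged in one of its two
directions, and it has at least $L$ arcs on either side. Hence the walk,
read forward or backward, contains a reduced walk $v_L,\dots,v_1,v_0$
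whose last step is charged. The vertices $v_1,\dots,v_L$ lie in $U$, and
so they form a path in the forest.

Let $B<t\leq L-B$, and let $v$ be within distance $B$ of $v_t$. Follow a
shortest path from $v$ to $v_t$, continue to $v_0$, and cancel the edges
retraced at the junction. The last step survives because $t>B$, and the
length is at most $L$. So $v\in U$. There are $2W$ such values of $t$,
and by \eqref{eq:depth} one of the vertices $v_t$ lies in $Z$. This
proves Claim~\ref{cl:block}.

\medskip
For $v\in U$, let $j(v)$ be the index of the edge to its parent, with
$j(v)=1$ at a root. Call a child $y$ of $v$ \emph{forced} if
\[
 \text{the arc is }v\to y\text{ and }j(y)>j(v),\quad\text{or}\quad
 \text{the arc is }y\to v\text{ and }j(y)<j(v).
\]
A \emph{chain} is a sequence of vertices in which each vertex after the
first is a forced child of its predecessor.

\begin{claim}\label{cl:chain}
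Every chain has fewer than $B$ vertices.
\end{claim}

Let $\beta_s$ be the largest number of vertices in a chain on which
$s\leq j\leq r+1-s$. If this range is empty, $\beta_s=0$. If it has one
element, $\beta_s\leq1$. Otherwise consider a vertex $y$ of such a chain,
with predecessor $v$. If $j(y)=r+1-s$, the arc must be $v\to y$. If
$j(y)=s$, it must be $y\to v$. By \eqref{eq:levels}, level $s$ is larger
at $y$ than at $v$ in both cases, and it is the same at $y$ and $v$ in
all other cases.

So, counting the first vertex, at most $K$ vertices of the chain have
$j\in\{s,r+1-s\}$. Removing them leaves at most $K+1$ chains of the kind
counted by $\beta_{s+1}$. Thus $\beta_s+1\leq(K+1)(\beta_{s+1}+1)$, and
$\beta_1+1\leq B$. This proves Claim~\ref{cl:chain}.

\medskip
Let $Y$ be the closure of $Z$ under taking forced children. By
Claim~\ref{cl:chain} and the definition of $Z$, all neighbors of vertices
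in $Y$ lie in $U$. So every edge of $\Gamma$ that touches $Y$ is an edge
of the forest. For $v\in Y$, set $F(v)=c_{j(v)}$. For $v\notin Y$, let
$F(v)$ be the greatest length of a directed walk that avoids $Y$ and ends
at $v$. By Claim~\ref{cl:block}, this is less than $h$, and hence less
than every pivot. We check that $F$ satisfies every constraint.

Case 1: neither end of the arc is in $Y$. Then $F$ increases along the
arc, and both values are below the pivot. The constraint holds by
\eqref{eq:cut} and \eqref{eq:pivot}.

Case 2: the arc is an edge of the forest and the child is in $Y$. Then
the value of the child is the pivot of the constraint.

Case 3: the arc is an edge of the forest, the parent $v$ is in $Y$, and
the child $y$ is not. Then $y$ is not forced, and the pivot is
$c=c_{j(y)}$. If $j(y)=j(v)$, then $F(v)=c$. If $j(y)<j(v)$, the arc is
$v\to y$, and $F(v)>c>F(y)$ gives $F(v)\prec_cF(y)$. If $j(y)>j(v)$, the
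arc is $y\to v$, and $F(y)<F(v)<c$ gives $F(y)\prec_cF(v)$.

So $\Sigma$ is satisfiable with probability $1-o(1)$. The finitely many
formulas that are too short for our estimates can be decided directly.
\end{proof}

\begin{corollary}\label{cor:main}
Assume UGC. For every $\varepsilon>0$ and all sufficiently large $N$, the
fragment with constraints $x+1\leq_Ny$ and $x\leq_Ny-1$ is hard at
$\frac34+\varepsilon$, and MDL is hard at $\frac12+\varepsilon$.
\end{corollary}

\begin{proof}
For the first statement take $C=\{0,N-1\}$. For the second, apply
Theorem~\ref{th:main} with $r\geq1/\varepsilon$ and with $\varepsilon/2$
in place of $\varepsilon$.
\end{proof}

\begin{remark}
Some lower bound on $N$ is needed, since Proposition~\ref{prop:easy}
gives $\frac12+\frac1{2N}$ for MDL. Our $N_0$ is very large, and we claim
nothing about a particular word length such as $64$ bits. We also do not
know whether the reduction can be made deterministic.
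\end{remark}

\section{Strict inequalities}\label{sec:strict}

A strict inequality has no value that satisfies it regardless of the
other variable. So the last part of the preceding proof has to change. We
use a whole interval of residues in place of the pivots.

\begin{theorem}\label{th:strict}
Assume UGC. For every $\varepsilon>0$ there is $h$ such that, for all
$N,H$ with $h\leq H\leq N-h$, the fragment with constraints
\[
 x<_Ny\qquad\text{and}\qquad x+H<_Ny+H
\]
is hard at $\frac12+\varepsilon$.
\end{theorem}

\begin{proof}
The two constraints are $x\prec_{c_2}y$ and $x\prec_{c_1}y$, where
$c_2=N-1$ and $c_1=N-1-H$. Take the constants, including $h$, and the
graph $\Gamma$ from the proof of Theorem~\ref{th:main} with $r=2$. Give
an arc $v\to v'$ of index $\iota$ the constraint $v\prec_{c_\iota}v'$.

Suppose that $\varphi$ is unsatisfiable, and define $Q$ with
$\prec_{c_\iota}$ in place of $R_{c_\iota}$. Inequality \eqref{eq:sym}
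holds by the strict case of Lemma~\ref{lem:shift}(c). The term $[x=c]$ of
\eqref{eq:pivot} is now absent, so \eqref{eq:cut} gives $\E Q\leq1/2$.
The count of patterns is unchanged. With probability $1-o(1)$, no
assignment satisfies more than a fraction
$(\frac12+2\varepsilon)/(1-4\varepsilon)$ of the constraints. This
suffices, since $\varepsilon$ is arbitrary.

Suppose that $\varphi$ is satisfiable. Claims~\ref{cl:forest}
and~\ref{cl:block} do not involve the constraints, so they remain valid.
Only level $1$ matters. By \eqref{eq:levels}, it increases along arcs of
index $2$ and decreases along arcs of index $1$. Let $Y$ be the smallest
set that contains $Z$ and, with each vertex, all its neighbors of higher
level.

Every vertex of $Y$ is joined to $Z$ by a path of length less than
$K\leq B$, and that path lies in $U$. So no vertex of $Y$ has depth
congruent to $B+1$ modulo $W$. By \eqref{eq:depth}, directed walks inside
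$Y$ have fewer than $2W\leq h$ arcs. By Claim~\ref{cl:block}, directed
walks outside $Y$ also have fewer than $h$ arcs.

Let $\sigma(v)<h$ be the greatest length of a directed walk that ends at
$v$ and lies entirely inside or entirely outside $Y$. Set
\[
 F(v)=\sigma(v)\quad(v\notin Y),\qquad
 F(v)=N-H+\sigma(v)\quad(v\in Y).
\]
If both ends of an arc are in $Y$, or neither is, then both inequalities
hold. If exactly one end is in $Y$, it is the end of higher level. An arc
$v\to v'$ of index $2$ then enters $Y$, and $F(v)<N-H\leq F(v')$. An arc
$v\to v'$ of index $1$ leaves $Y$. In that case $F(v)+H$ has residue
$\sigma(v)<H$, while $H\leq F(v')+H<N$. So $F$ satisfies every
constraint.
\end{proof}

\begin{remark}
For $N=2^w$ and $H=2^{w-1}$, the two constraints of
Theorem~\ref{th:strict} are the unsigned and the signed comparison of
$w$-bit words. A satisfiable system that uses only one of them is solved
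by computing longest paths in an acyclic graph. When both are allowed and
$w$ is large, the theorem says that random guessing is essentially the
best possible, assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{remark}

\end{document}
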